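# From Data to Safety: The Optimal Duration of a Noisy Experiment on Polynomial Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-driven safety designs for unknown networks start from one noisy trajectory per subsystem. We determine how long that trajectory must be. The subsystems have $n\ge2$ measured states, bounded inputs, and unknown bounded polynomial drifts of degree $d$. Let $\varepsilon$ be the worst-case noise level, $\gamma$ the safety margin, and $r=d/\log(\gamma/\varepsilon)$, and suppose that $r$ and $\gamma/\varepsilon$ are large. With known couplings and unrelated subsystems, the optimal worst-case duration for safety synthesis is $\Theta(r^{n-1})$ for every network size and topology. This is also the duration needed for identification, so direct methods save at most a constant factor. The lower bound covers adaptive, randomized experiments and arbitrary controllers. It persists when the barrier function is known and only its level is not. Knowing the level reduces the duration to $\Theta(r^{n-2})$. If the couplings are unknown and the largest in-degree is $k$, the duration is $\Theta(r^{n(k+1)-1})$, with constants depending on a coloring number of the topology. The upper bounds assume that, during the experiment, the subsystems are fully actuated by inputs that can overcome the drift. The lower bounds assume that the drift may exceed the operating inputs, the couplings and the margin by a dimension-dependent factor.

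## 1 Introduction

An unknown system can be controlled *indirectly*, by identifying a model first, or *directly* from measurements (Dörfler et al. 2023, De Persis and Tesi 2020). For linear systems, data may suffice for control without sufficing for identification (van Waarde et al. 2020). One would like to know whether direct methods also need less experimentation when the system is nonlinear and the goal is safety.

Akbarzadeh et al. (2024) gave a direct, compositional design of barrier certificates (Prajna and Jadbabaie 2004) for polynomial networks. It uses one noisy trajectory per subsystem and a dictionary of all monomials up to a chosen degree. Its data requirement is a rank condition in the tradition of Willems et al. (2005), and if the design fails, the sample set is enlarged. Related methods are surveyed by Samari et al. (2026). A rank condition, however, does not say how long the network must be run. It does not price a richer dictionary or a higher noise level, and it does not show whether another method could stop earlier.

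Recent identification results address other questions. Boullé et al. (2026) and Shumaylov et al. (2025) characterize when one trajectory determines an analytic model. Musavi et al. (2026) give statistical rates for a fixed dictionary. Huang et al. (2026) bound from below the width of reachable tubes certified from given data. The closest work is on mobile sampling, which asks how long a curve must be to sample band-limited functions stably or to integrate polynomials exactly (Gröchenig et al. 2015, Ehler and Gröchenig 2023). It suggests the order $d^{n-1}$ for identification at a fixed noise level. To our knowledge, the sharp dependence on the noise and the lower bounds for safety given here are new.

**Key contributions.** Put $r=d/\log(\gamma/\varepsilon)$. Under the actuation and size assumptions of Section 2, we prove matching upper and lower bounds.

1. Safety synthesis and identification both take time $\Theta(1+r^{n-1}/\nu)$. Here $\nu$ is the size of the smallest group of subsystems known to share a drift.
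2. If the barrier is $|x_i|^2$ and its radius is known to lie in a set $\mathcal P$, the time is $\Theta(1+r^{n-2}\mathsf N(\mathcal P)/\nu)$. Here $\mathsf N$ counts points at resolution $1/r$. Thus a single unknown scalar already makes safety as expensive as identification.
3. With unknown couplings and unrelated subsystems, the exponent $n-1$ becomes $n(k+1)-1$, where $k$ is the largest in-degree.

The upper bounds use short tours through Cantor sets. The fact that a curve of finite length can control polynomials of every degree is known from pluripotential theory (Diederich and Fornæss 1982, Coman et al. 2005). The main lower bound embeds a search problem in a vector field, in the spirit of Hirsch et al. (1989), and ends with a standard argument for AND–OR trees (cf. Saks and Wigderson 1986).

## 2 Problem formulation

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm, and $\|\cdot\|_Z$ for the supremum over $Z$. The closed unit ball and the unit sphere of $\mathbb R^n$ are $\mathbb B$ and $\mathbb S$, and $X=[-2,2]^n$. The largest number of points of $Z$ at mutual distances at least $s$ is $\mathsf N(Z,s)$. Changing $s$ by a fixed factor changes this number by a factor bounded in terms of that factor and the dimension. Logarithms are natural.

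### 2.2 Subsystems and interconnected networks

**Definition 2.1.** A network consists of $N$ subsystems

$$\dot x_i=f_i(x_i)+B_iu_i+D_iw_i+\phi_i(t),\qquad [w_1;\dots;w_N]=\mathbb M[x_1;\dots;x_N],\tag{2.1}$$

with $x_i\in\mathbb R^n$, $n\ge2$, and $u_i\in\mathbb R^m$.

- The drift $f_i$ is unknown. It lies in the class $\mathcal F$ of polynomial maps of degree at most $d$ with $f(0)=0$ and $\|f\|_X\le\Lambda$.
- The matrix $B_i$ is unknown, with $\|B_i\|\le1$.
- The matrices $D_i$ and $\mathbb M$ are known, and $|D_iw_i|\le\omega$ on $X^N$.
- The subsystems are partitioned into known groups, and the members of a group share their drift. The smallest group has $\nu$ members. Unrelated subsystems correspond to $\nu=1$.

### 2.3 Experiments

**Definition 2.2.** A *method of duration $L$* starts the network at the origin, chooses a sampling period, and applies piecewise constant inputs with $|u_i|\le V$ on $[0,L]$. Each input value may depend on the entire past state trajectory of the network and on a random seed. The noise satisfies $|\phi_i|\le\varepsilon$ and may depend on the state. The experiment ends early if a subsystem leaves $X$. The method then produces an output.

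During an experiment, each subsystem moves at speed at most $v=\Lambda+V+\omega+\gamma$, since we will have $\varepsilon\le\gamma$.

**Remark 2.3.** Sampling (2.1) at $\mathcal T$ instants gives the data equation of Akbarzadeh et al. (2024), with noise matrix $\Phi_i\Phi_i^\top\preceq\varepsilon^2\mathcal T\,\mathbf I$. Designs that rely only on this equation, and respect the input bounds, are therefore subject to our lower bounds.

### 2.4 Safety and barrier certificates

After the experiment, the inputs are limited to $|u_i|\le\bar u$, where $\bar u\ge0$. A controller is *safe* if, with $\phi=0$, every trajectory starting in $(\frac12\mathbb B)^N$ stays in $\mathbb B^N$ forever. It is *$\gamma$-robust* if this holds for all disturbances with $|\phi_i|\le\gamma$. We thus require every subsystem to be safe. A product unsafe set, as in Akbarzadeh et al. (2024), excludes only simultaneous violations.

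A radius $\rho\in[3/5,9/10]$ is a *barrier level* of subsystem $i$ if

$$\sigma^\top f_i(\rho\sigma)-\bar u\,|B_i^\top\sigma|+\omega\le-\gamma\qquad\text{for all }\sigma\in\mathbb S.\tag{2.2}$$

This says that at each point of the sphere, some admissible input decreases $|x_i|$ whatever the neighbors do.

**Definition 2.4.** We consider three tasks. Each requirement must hold for every admissible network and noise.

- *Identification on $Z$.* With probability at least $2/3$, return estimates satisfying
$$\|\hat f_i-f_i\|_Z+\bar u\,\|\hat B_i-B_i\|\le\gamma/4\quad\text{for all }i.\tag{2.3}$$
- *Safety synthesis.* Return a controller or decline. An unsafe controller may be returned with probability at most $1/3$. If a $\gamma$-robust, fully decentralized Lipschitz feedback exists, a controller must be returned with probability at least $2/3$.
- *Synthesis with levels in $\mathcal P$.* As for safety synthesis, except that a controller is required only when every subsystem has a barrier level in $\mathcal P$.

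The infimal durations are denoted by $L_{\rm id}(Z)$, $L_{\rm safe}$ and $L_{\rm lev}(\mathcal P)$. Throughout, $Z\subset[-1,1]^n$ is compact and connected, contains $0$, and has diameter at least $1/2$. The set $\mathcal P\subset[3/5,9/10]$ is compact and nonempty.

The first assumption below is used only for upper bounds, and the second only for lower bounds.

**Assumption 2.5.** There is a known $b>0$ with $|B_i^\top\sigma|\ge b$ for all $i$ and all $\sigma\in\mathbb S$, and $bV\ge4(\Lambda+\omega+\gamma)$.

**Assumption 2.6.** With $a=2\gamma+\bar u+\omega$, one has $\Lambda\ge C_na$ for a sufficiently large constant $C_n$ depending only on $n$.

Some condition like Assumption 2.6 is necessary. If the operating inputs dominate every possible drift, high-gain feedback is safe and nothing needs to be learned about $f_i$.

The constants $c$, $C$, $C_0$, and those in $\Theta(\cdot)$ and $O(\cdot)$, depend only on $(n,m,\Lambda,\omega,V,b,\bar u,\gamma)$. Constants $c_n$, $C_n$ depend only on $n$. We work in the regime

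$$\gamma/\varepsilon\ge C_0,\qquad r:=\frac{d}{\log(\gamma/\varepsilon)}\ge C_0,\tag{2.4}$$

with $C_0$ sufficiently large, and we abbreviate $\mathsf N(\cdot)=\mathsf N(\cdot,1/r)$.

> **Problem 2.7.** Determine $L_{\rm id}$, $L_{\rm safe}$ and $L_{\rm lev}$ up to factors independent of the degree, the noise level, the number of subsystems and the topology.

## 3 Data-driven construction of local models and controllers

We first construct a point set that is quick to visit and well suited to interpolation. Let $q=2^s$, $\lambda=2^{-n-1}$, $H=2\lambda^{-3}$, and

$$E_q=\Big\{\sum_{j=1}^s\alpha_j\lambda^j:\ \alpha_j\in\{0,1\}\Big\}\subset[0,1].$$

**Lemma 3.1.** Lagrange interpolation at $E_q$ has norm at most $H^q$ on $C[0,1]$. The set $E_q^n$ lies on a closed polygon of length at most $2\sqrt n$.

**Proof.** Fix $e\in E_q$. Exactly $q2^{-j}$ points first differ from $e$ at digit $j$, and each is at distance at least $\lambda^{j+1}$ from $e$. Since $\sum_{j\ge1}(j+1)2^{-j}=3$, we get $\prod_{e'\ne e}|e-e'|\ge\lambda^{3q}$. The interpolation norm is therefore at most $q\lambda^{-3q}\le H^q$.

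Truncating the points of $E_q^n$ after $j$ digits gives $2^{nj}$ points. Join each to its truncation after $j-1$ digits. The resulting tree has length at most $\sum_j2^{nj}\sqrt n\,\lambda^j\le\sqrt n$. Traverse each edge twice. ∎

The length bound does not grow with $q$. This is what yields the sharp dependence on the noise.

**Lemma 3.2.** Let $\delta=q/(2ne^4H^nd)$, and let $Q=z+[0,\delta]^n\subset[-3/2,3/2]^n$. Every polynomial map $g$ of degree at most $d$ satisfies

$$\|g\|_Q\le H^{nq}\,\|g\|_{z+\delta E_q^n}+2^{-q}\|g\|_X.$$

**Proof.** By taking inner products with unit vectors, we may assume that $g$ is scalar. Bernstein's inequality states that a univariate polynomial of degree at most $d$, bounded by $1$ on $[-2,2]$, has modulus at most $e^{d|\operatorname{Im}\theta|}$ at $2\cos\theta$ (Timan 1963). One has

$$|\operatorname{Im}\theta|\le4\operatorname{dist}(2\cos\theta,[-3/2,3/2]).$$

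Cauchy's estimate on circles of radius $q/d$ therefore gives $|\partial_j^qg|/q!\le(e^4d/q)^q\|g\|_X$ on $Q$.

Let $I_j$ denote interpolation in coordinate $j$ at $z_j+\delta E_q$. The Lagrange remainder formula yields

$$\|g-I_jg\|_Q\le(e^4d\delta/q)^q\|g\|_X=(2nH^n)^{-q}\|g\|_X.$$

Now use Lemma 3.1 and the identity $g=I_1\cdots I_ng+\sum_{j}I_1\cdots I_{j-1}(g-I_jg)$. ∎

Take $q$ to be the largest power of two with $H^{nq}\le\sqrt{\gamma/\varepsilon}$. Then $q=\Theta(\log(\gamma/\varepsilon))$ and $\delta=\Theta(1/r)$. For a sampling period $\tau$, subsystem $i$ can compute

$$Y_i(t)=\frac1\tau\Big(x_i(t+\tau)-x_i(t)-\int_t^{t+\tau}D_iw_i\Big).$$

**Algorithm 1** (with a small tolerance $\eta$ and a much smaller period $\tau$).

1. Apply $Ve_1,\dots,Ve_m$ for one period each. Take the values $Y_i/V$ as the columns of $\hat B_i$.
2. Take all closed cubes $z+[0,\delta]^n$, $z\in\delta\mathbb Z^n$, that meet $Z$. Form a polygon starting at the origin, with edges of length at most $\delta$, through all *nodes* $z+\delta E_q^n$.
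3. Cut the polygon into $\nu$ arcs of equal length, and assign them to $\nu$ members of each group. Precede each arc by a segment from the origin, subdivided in the same way.
4. Until within $\eta$ of the next vertex $y$, apply $u_i=V\hat B_i^\top\sigma/|\hat B_i^\top\sigma|$, where $\sigma=(y-x_i)/|y-x_i|$. At each node, apply $u_i=0$ for one period and record $Y_i$. Idle subsystems hold their position by the same rule.
5. For each group, return any $\hat f\in\mathcal F$ that is within $2\varepsilon$ of all recorded values at the corresponding nodes.

**Theorem 3.3.** Under Assumption 2.5 and (2.4),

$$L_{\rm id}(Z)\le C\Big(1+\frac{\mathsf N(Z)}{\nu r}\Big),\qquad L_{\rm lev}(\mathcal P)\le C\Big(1+\frac{r^{n-2}\mathsf N(\mathcal P)}{\nu}\Big),\qquad L_{\rm safe}\le C\Big(1+\frac{r^{n-1}}{\nu}\Big).$$

The methods are deterministic and never err, and the controllers are fully decentralized.

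**Proof.** *Steering.* The class $\mathcal F$ is bounded and finite-dimensional, so its members have a common Lipschitz constant on $X$. For small $\tau$, Step 1 gives $\|\hat B_i-B_i\|\le2\sqrt m\,\varepsilon/V$. By (2.4), this is at most $b/4$, and its product with $\bar u$ is at most $\gamma/8$.

In Step 4 we then have $\sigma^\top B_iu_i\ge bV/2$. The other terms of (2.1) have total norm at most $bV/4$. If $\tau\le\eta bV/(4v^2)$, the distance to $y$ therefore drops by at least $bV\tau/8$ per period. Every subsystem stays within $2\delta$ of its path, and hence in $X$, so these estimates hold for all subsystems at once.

*Duration.* There are at most $C\mathsf N(Z)$ cubes. Their intersection graph is connected because $Z$ is. Traversing a spanning tree and inserting the tours of Lemma 3.1 gives a polygon of length at most $C\mathsf N(Z)/r$. It has finitely many vertices. For small enough $\eta$ and $\tau$, the duration is thus at most $C(1+\mathsf N(Z)/(\nu r))$.

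*Accuracy.* For small $\eta$ and $\tau$, each record is within $2\varepsilon$ of the true drift at its node. Hence Step 5 is feasible, and $|\hat f_i-f_i|\le4\varepsilon$ at all nodes. Lemma 3.2 and (2.4) give

$$\|\hat f_i-f_i\|_Z\le4\sqrt{\gamma\varepsilon}+2^{1-q}\Lambda\le\gamma/8.$$

This proves (2.3).

*Levels.* Identify on $Z=\{x:|x|\in\mathcal P\}\cup[0,\frac9{10}e_1]$, for which $\mathsf N(Z)\le Cr^{n-1}\mathsf N(\mathcal P)$. Accept if every estimated subsystem satisfies (2.2) for some $\rho_i\in\mathcal P$ with $3\gamma/4$ in place of $\gamma$. By (2.3), this happens whenever true barrier levels exist in $\mathcal P$. On acceptance, return

$$u_i=-\bar u\,\frac{\hat B_i^\top x_i}{\max\{|\hat B_i^\top x_i|,\kappa\}},\qquad\text{with }\kappa>0,\ \bar u\kappa\le\gamma/8.$$

On $|x_i|=\rho_i$, the true radial velocity is at most $-3\gamma/4+\gamma/4+\bar u\kappa/\rho_i<0$. Thus $\prod_i\rho_i\mathbb B$ is invariant, and the controller is safe.

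*Safety synthesis.* Identify on $\mathbb B$. Return a fully decentralized Lipschitz feedback that is $\gamma/2$-robust for the estimated network, if there is one. On a neighborhood of $\mathbb B^N$, the true and estimated dynamics differ by less than $\gamma/2$ in each subsystem. A returned controller is therefore safe. For the same reason, a $\gamma$-robust controller for the true network is $\gamma/2$-robust for the estimated one, so the method accepts whenever it must. ∎

**Remark 3.4.** For $Z=\mathbb B$, the fit uses $O(r^nq^n)=O(d^n)$ samples, which is the order of the dictionary size. For a single level it uses $O(d^n/r)$ samples. For large $r$, safety is then certified from a data matrix that violates the rank condition. In the level task, the experiment itself stays in $\mathbb B^N$.

## 4 Lower bounds for all data-driven designs

### 4.1 Localized changes of the drift

**Lemma 4.1.** Let $z\in X$, $0<\Delta\le1$, and let $p\ge1$ be an integer. There is a polynomial $h_z$ of degree at most $80\sqrt n\,p/\Delta$ such that $h_z(z)=1$ and, on $X$,

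$$0\le h_z\le1,\qquad h_z\ge\tfrac12\ \text{ if }|x-z|\le\tfrac{\Delta}{10},\qquad h_z\le4^{-p}\frac{\Delta^2}{|x-z|^2}\ \text{ if }|x-z|\ge\Delta.$$

**Proof.** Let $D=4\sqrt n$ and choose an odd integer $l\in[4D/\Delta,5D/\Delta]$. Put $\sin\theta=|x-z|/D$ and

$$F(x)=\Big(\frac{\sin l\theta}{l\sin\theta}\Big)^2.$$

This is a polynomial in $x$ of degree $2(l-1)$. On $X$ it satisfies $0\le F\le\min\{1,\Delta^2/(16|x-z|^2)\}$. If $|x-z|\le\Delta/10$, then $l\theta\le\pi/4$, so $F\ge1/2$.

Let $h_z$ be the probability of at least $p$ successes in $2p$ independent trials with success probability $F$. It is a polynomial of degree at most $2p$ in $F$. It is at least $1/2$ when $F\ge1/2$, and at most $\binom{2p}pF^p\le(4F)^p$. ∎

From now on, set

$$p=\lceil\log(\gamma/\varepsilon)\rceil,\qquad\Delta=C_1p/d,$$

where $C_1$ is large and depends only on $n$. Then $\deg h_z\le d-1$, and $\Delta=\Theta(1/r)$ is small. Since $4^{-p}\le(\varepsilon/\gamma)^{\log4}$ and $\log4>1$, any fixed multiple of $4^{-p}$ is at most $\varepsilon$ once $C_0$ is large.

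The *cell* of $z$ is the closed ball of radius $2\Delta$ about $z$. Let $\tilde h_z$ be $h_z$ times a Lipschitz cutoff that equals $1$ for $|x-z|\le\Delta$ and $0$ outside the cell. On $X$,

$$0\le h_z-\tilde h_z\le4^{-p}\min\{1,\Delta^2/|x-z|^2\}.\tag{4.1}$$

Admissible noise can thus replace $h_z$ by $\tilde h_z$ during the experiment. We call this *masking*.

We will vary only the drift of a smallest group. A cell is *reached* when a member of that group touches it. The centers, called *sites*, will be at least $5\Delta$ from each other and from the origin. Two facts will be used repeatedly.

- **(F1)** An experiment reaches at most $\nu vL/\Delta$ cells. It can reach the cell of $z$ only if $vL\ge|z|-2\Delta$.
- **(F2)** Suppose two masked drifts agree outside one cell. By uniqueness of solutions, runs with the same seed agree until that cell is reached. If some set of outputs has probability at least $2/3$ in one run and at most $1/3$ in the other, the cell is therefore reached with probability at least $1/3$.

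### 4.2 A drift with hidden gates

The hard instances consist of concentric walls, each with at most one gate. A controller might hold the state away from the gates. We prevent this with a tangential flow that carries the state past every possible gate.

**Lemma 4.2.** For small $\Delta$ there are a $10\Delta$-separated set $\mathcal S\subset\mathbb S$ with at least $c_n\Delta^{1-n}$ points, and a tangent field $T$ on $\mathbb S$, bounded by $C_n$ and $C_n/\Delta$-Lipschitz, with the following property. Every absolutely continuous curve $\sigma:[0,\infty)\to\mathbb S$ that starts in $\mathcal S$ and satisfies $|\dot\sigma-T(\sigma)|\le2$ comes within $\Delta/30$ of each point of $\mathcal S$ at arbitrarily late times.

**Proof.** For $n=2$, take three times the unit tangent.

For $n\ge3$, place a cubic grid of mesh $20\Delta$ in $\{y\in\mathbb R^{n-1}:|y|\le1/4\}$. Give it an even number of points per side, of order $1/\Delta$. This grid graph has a Hamiltonian cycle. Round its corners by quarter circles of radius $5\Delta$, and mark the midpoints of its edges. The marks are $10\Delta$-separated.

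In the tube of radius $\zeta=\Delta/60$ about the rounded curve, the nearest point $\pi(y)$ is unique and Lipschitz in $y$. Let $\mathbf t$ be the unit tangent and put

$$T_0(y)=3\,\mathbf t(\pi(y))-3\,(y-\pi(y))/\zeta.$$

This field is bounded by $6$ and is $C_n/\Delta$-Lipschitz. Suppose $|\dot y-T_0(y)|\le2$ and $y$ starts on the curve. The distance to the curve decreases whenever it exceeds $2\zeta/3$, so $y$ stays in the tube. Moreover $\mathbf t^\top\dot y\ge1$, so $\pi(y)$ travels around the curve at speed at least $1/2$.

Lift the marks and the field to $\mathbb S$ by $y\mapsto(y,\sqrt{1-|y|^2})$. This map is $2$-Lipschitz on $|y|\le1/2$, and its inverse is a coordinate projection. Extend the lifted field componentwise to a bounded Lipschitz field on $\mathbb S$, and project it onto the tangent spaces. A curve $\sigma$ as in the statement projects to a curve $y$ as above, which proves the claim. ∎

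Choose $5\Delta$-separated radii $\rho_1<\dots<\rho_J$ in $\mathcal P$, with $J\ge c\,\mathsf N(\mathcal P)$. Put $K=|\mathcal S|$. The $JK$ points $\rho_j\sigma$, $\sigma\in\mathcal S$, are the sites. Set

$$C_2=2(\|T\|_{\mathbb S}+2),\qquad\beta=\frac{\Delta}{15(1+3C_2)},\qquad R(\rho)=3-6\sum_j\Big(1-\frac{|\rho-\rho_j|}{\beta}\Big)_+.$$

For $x=\rho\sigma$ with $\rho\ge1/4$, define $g(x)=R(\rho)\sigma+T(\sigma)$, and cut $g$ off to zero near the origin. It is bounded by $C_n$ and is $C_n/\Delta$-Lipschitz.

By Jackson's theorem, an $\ell$-Lipschitz map on $X$ is within $C_n\ell/d$ of a polynomial map of degree at most $d$ (Timan 1963). Since $d\Delta\ge C_1$, there is such a map $\bar g$ with $\bar g(0)=0$ and $\|\bar g-g\|_X\le1$.

For $\mathbf s=(\sigma_1,\dots,\sigma_J)\in\mathcal S^J$, put $z_j=\rho_j\sigma_j$ and

$$f_{\mathbf s}(x)=a\Big(\bar g(x)+24\sum_{j=1}^Jh_{z_j}(x)\,x\Big).$$

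The $j$th summand is the gate in wall $j$. Let $f_{\mathbf s,j}$ be the same field without that summand.

**Lemma 4.3.** Under Assumption 2.6 and (2.4):

(a) All these drifts belong to $\mathcal F$, and all their gates can be masked simultaneously.

(b) The drifts $f_{\mathbf s,j}$ and $a\bar g$ have radial component at most $-a$ on $|x|=\rho_j$.

(c) If some subsystem has drift $f_{\mathbf s}$, then no controller is safe, even a centralized one that knows the model.

**Proof.** (a) The radii are $5\Delta$-separated and $|x-z_j|\ge\big||x|-\rho_j\big|$. Hence

$$\sum_j\min\{1,\Delta^2/|x-z_j|^2\}\le3.$$

The drifts are therefore bounded by $C_na\le\Lambda$. By (4.1), masking needs noise of size at most $144\sqrt n\,a\,4^{-p}\le\varepsilon$.

(b) We have $R(\rho_j)=-3$. The approximation error is at most $1$, and the other gates contribute at most $72\cdot4^{-p}\le1$.

(c) Start this subsystem at $\sigma_0/2$ with $\sigma_0\in\mathcal S$, and suppose the network stays in $\mathbb B^N$. Rescale time by $a$. The input, the coupling and the approximation error together have norm at most $2$. In polar coordinates,

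$$\dot\rho\ge R(\rho)+24\rho\sum_jh_{z_j}(x)-2,\qquad|\rho\dot\sigma-T(\sigma)|\le2.$$

Outside the bands $|\rho-\rho_j|<\beta$ we have $\dot\rho\ge1$. Thus $\rho\ge1/2$ at all times. Since $\rho\le1$, it must eventually remain in one closed band, say band $j$.

Apply Lemma 4.2 in the time variable $\int dt/\rho$. At some later time $t_1$ we have $|\sigma-\sigma_j|\le\Delta/30$. Since $|\dot\sigma|\le C_2$, throughout $[t_1,t_1+3\beta]$,

$$|x-z_j|\le\beta+\Delta/30+3C_2\beta=\Delta/10.$$

On this interval $\dot\rho\ge-3+6-2=1$. So $\rho$ gains at least $3\beta$ inside a band of width $2\beta$, a contradiction. ∎

### 4.3 The optimal duration

**Theorem 4.4.** Under Assumption 2.6 and (2.4),

$$L_{\rm id}(Z)\ge c\Big(1+\frac{\mathsf N(Z)}{\nu r}\Big),\qquad L_{\rm lev}(\mathcal P)\ge c\Big(1+\frac{r^{n-2}\mathsf N(\mathcal P)}{\nu}\Big),\qquad L_{\rm safe}\ge c\Big(1+\frac{r^{n-1}}{\nu}\Big).$$

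These bounds hold for every topology and every fixed choice of the $B_i$, even if the $B_i$ are disclosed. If Assumption 2.5 also holds, all three bounds are sharp up to constant factors. In particular, $L_{\rm safe}$, $L_{\rm lev}([3/5,9/10])$ and $L_{\rm id}(\mathbb B)$ then have the same order.

**Proof.** *Identification.* Take a largest $5\Delta$-separated subset of $Z$. It has at least $1/(10\Delta)$ points, because $Z$ is connected with diameter at least $1/2$. Discarding the at most $C_n$ points within $5\Delta$ of the origin leaves at least $c\,\mathsf N(Z)$ sites.

For each site $z$, compare the zero drift with $\gamma(h_z-h_z(0))e_1$, masked to $\gamma\tilde h_ze_1$. The two drifts differ by more than $\gamma/2$ at $z$, so no estimate is correct for both. By (F2), the run with zero drift reaches each cell with probability at least $1/3$. Now (F1) gives $\nu vL/\Delta\ge c\,\mathsf N(Z)$. The same comparison at one point $z\in Z$ with $|z|\ge1/4$ gives $L\ge c$.

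*Levels.* Give all other groups the drift $a\bar g$. Draw $\mathbf s$ uniformly from $\mathcal S^J$, and run the method on the masked drift $f_{\mathbf s}$. Let $F_j$ be the event that the cell of $z_j$ is reached. Let $V_j$ be the number of cells of wall $j$ that are reached.

By Lemma 4.3(c), the method returns a controller for $f_{\mathbf s}$ with probability at most $1/3$. By Lemma 4.3(b), $\rho_j$ is a barrier level of every subsystem when $f_{\mathbf s}$ is replaced by $f_{\mathbf s,j}$. The method then returns a controller with probability at least $2/3$. Hence (F2) gives

$$\Pr(F_j)\ge1/3\qquad\text{for every }j.\tag{4.2}$$

Consider the run on the masked drift $f_{\mathbf s,j}$. Let $\mathcal A_j$ be the set of cells of wall $j$ that it reaches while the number of such cells reached is still at most $K/12$. Then $|\mathcal A_j|\le K/12$, and $\mathcal A_j$ is independent of $\sigma_j$.

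On the event $F_j\cap\{V_j\le K/12\}$, the two runs agree up to the first contact with the cell of $z_j$, so that cell belongs to $\mathcal A_j$. This has probability at most $1/12$. Markov's inequality now gives

$$\frac13\le\Pr(F_j)\le\frac1{12}+\frac{12\,\mathbb E V_j}{K}.$$

Thus $\mathbb EV_j\ge K/48$ for every $j$. Summing over $j$ and using (F1),

$$L\ge\frac{JK\Delta}{48\,\nu v}\ge c\,\frac{r^{n-2}\mathsf N(\mathcal P)}{\nu}.$$

Also, (4.2) and (F1) give $vL\ge3/5-2\Delta$.

*Safety synthesis.* Since $a>\omega+\gamma$, Lemma 4.3(b) shows that the zero input is $\gamma$-robust for the networks built from $f_{\mathbf s,j}$. The preceding argument therefore applies with $\mathcal P=[3/5,9/10]$, for which $\mathsf N(\mathcal P)=\Theta(r)$.

Sharpness follows from Theorem 3.3. ∎

Theorem 4.4 concerns the worst case. For the storage certificates of Akbarzadeh et al. (2024), the same duration is needed even on benign plants. Such a certificate is a function $x^\top Px$ with $P\succ0$. If $w_i=0$ is an admissible internal input, the defining inequality implies

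$$\text{for every }x\in X\setminus\{0\}\text{ there is }|u|\le\bar u\text{ with }x^\top P\,(f_i(x)+B_iu)<0.\tag{4.3}$$

**Proposition 4.5.** Let Assumption 2.6 and (2.4) hold. Consider a method that either declines or returns a matrix $P\succ0$ for each subsystem. Suppose that, for every admissible network and noise, it returns a matrix violating (4.3) with probability at most $1/3$. Suppose also that it accepts, with probability at least $2/3$, at least one noise-free network with all $\|f_i\|_X\le a$. Then $L\ge c(1+r^{n-1}/\nu)$.

**Proof.** Choose at least $c\Delta^{-n}$ sites in $\mathbb B\setminus\frac12\mathbb B$. For a site $z$, add

$$\frac{60a}{\Delta}\big(h_z(x)(z-x)-h_z(0)z\big)$$

to the drift of a smallest group in that network. The new drift is bounded by $62a$, so it lies in $\mathcal F$. Outside the cell the change is $O(4^{-p})$, and it can be masked.

On the sphere $|x-z|=\Delta/10$, the inward component of the velocity is at least $3a-a-60a4^{-p}-\bar u>0$ for every admissible input. For any $P\succ0$, the minimum of $x^\top Px$ over the enclosed ball is attained on this sphere. At the minimizer, $Px$ is a positive multiple of the inward normal. Hence (4.3) fails for every $P$, and the method accepts the modified network with probability at most $1/3$. Apply (F2) and (F1). ∎

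## 5 Compositional design with unknown couplings

We now suppose that only the topology is known:

$$\dot x_i=f_i\big(x_i,(x_j)_{j\in\mathcal I_i}\big)+B_iu_i+\phi_i.\tag{5.1}$$

Here $\mathcal I_i$ is the known set of in-neighbors of $i$. The maps $f_i$ are unrelated polynomials of total degree at most $d$. They vanish at the origin and are bounded by $\Lambda$ when all arguments lie in $X$. Identification now means (2.3) on $\mathbb B^N$.

Let $k=\max_i|\mathcal I_i|$ and $n'=n(k+1)$. Suppose the subsystems can be colored with $\chi$ colors so that no set $\{i\}\cup\mathcal I_i$ contains a color twice. In this section all constants, including $C_0$, may also depend on $\chi$. Note that $k<\chi$.

**Theorem 5.1.** Let (2.4) and Assumptions 2.5 and 2.6 hold, with $\omega=0$ and with $n'$ in place of $n$ in Assumption 2.6. For the network (5.1), the optimal durations of identification and of safety synthesis are both

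$$\Theta\big(r^{\,n(k+1)-1}\big).$$

**Proof.** As in Theorem 3.3, identification yields safety synthesis. It suffices to prove the upper bound for the former and the lower bound for the latter.

*Upper bound.* Construct the polygon of Algorithm 1 in dimension $n'$ for $Z=\mathbb B^{k+1}$. Its length is $O(r^{n'-1})$. Run one phase for each set of $k+1$ colors. In that phase, all subsystems of the $j$th chosen color follow the $j$th block of coordinates of the polygon, and the others stay at the origin. Allot each edge its worst-case travel time, so that the subsystems remain synchronized.

The arguments of $f_i$ have distinct colors, so some phase contains all of them. Regard $f_i$ as a polynomial in the $n'$ variables of that phase. It is sampled at all nodes, and Lemma 3.2 gives (2.3) as before. There are $\binom{\chi}{k+1}$ phases.

*Lower bound.* Choose a subsystem with $k$ in-neighbors. Let $y\in\mathbb R^{n'}$ be the joint state of these $k+1$ subsystems, with $y_1,y_2$ belonging to the chosen one. Use Lemma 4.1 in dimension $n'$, and put $\mu=\Delta/(100n')$.

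We first describe an ideal field. Every scalar coordinate $\xi$ of the network other than $y_1$ obeys

$$\dot\xi=-4\sin(2\pi\xi/\mu).$$

Under perturbations of size at most $5/2$, each interval $|\xi-j\mu|\le\theta\mu$ with $j\in\mathbb Z$ and $\theta\in[1/8,3/8]$ is invariant. In particular, $\xi$ never moves by more than $\mu$. The remaining coordinate obeys

$$\dot y_1=3-6W(y_1-0.55)\,\psi(y_2)-6W(y_1-0.8)\,\psi(y_2-\mu).$$

Here $W(\xi)=(1-50|\xi|)_+$. The function $\psi$ is $0$ within $\mu/8$ of $2\mu\mathbb Z$, is $1$ at distance at least $\mu/4$ from it, and is linear in between. The first wall is thus open only in the even lanes of $y_2$, and the second only in the odd lanes.

By Jackson's theorem, approximate each subsystem's ideal field within $1/2$ by a polynomial of degree at most $d$ that vanishes at the origin. Multiply by $a$ to obtain the *reference network*. Below, time is rescaled by $a$.

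The zero input is $\gamma$-robust for the reference network. Indeed, $y_1$ cannot fall below $-1/2$. It can pass $0.55$ only when $y_2$ is within $\mu/4$ of $2\mu\mathbb Z$. In that case $y_2$ stays there, and $y_1$ cannot pass $0.8$. All other coordinates move by at most $\mu$, and $0.8^2+(1/2+\sqrt n\mu)^2<1$.

Choose at least $c\Delta^{-n'}$ sites $z$ with $z_1\in[0.6,0.75]$ and $|(z_2,\dots,z_{n'})|\le1/4$. Take $z_2$ to be an odd multiple of $\mu$ and $z_3,\dots,z_{n'}$ to be multiples of $\mu$. For such a site, add the term

$$112\,h_z(y)\,(z_2-y_2)/\mu\tag{5.2}$$

to $\dot y_2$, and subtract its value at the origin. This term is bounded by $11200n'$. It is $O(4^{-p})$ at distance at least $\Delta$ from $z$. The modified network is therefore admissible, and the change can be masked outside the cell.

No controller is safe for the modified network. Start at $y=(0,z_2-\mu,z_3,\dots,z_{n'})$, and suppose that the network stays in $\mathbb B^N$. The input, the approximation error and the subtracted constant perturb each coordinate by at most $2$. The following then happens.

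1. The coordinates $y_3,\dots,y_{n'}$ stay within $\mu/8$ of their initial values. Since (5.2) points toward $z_2$, the coordinate $y_2$ stays in $[z_2-9\mu/8,\,z_2+\mu/8]$.
2. While $y_1\le0.57$, the term (5.2) is below $1/2$. So $y_2$ stays within $\mu/8$ of its even lane, and $y_1$ passes the first wall.
3. Between the walls, $1\le\dot y_1\le5$. Hence $|y_1-z_1|\le\Delta/20$ for a time of at least $\Delta/50>\mu$. During this time $|y-z|\le\Delta/10$, so $\dot y_2\ge7-4-2=1$ as long as $y_2\le z_2-\mu/8$.
4. Thus $y_2$ enters the invariant interval $|y_2-z_2|\le\mu/8$. Then $y_1$ passes the second wall and exceeds $1$, a contradiction.

By (F2), applied to the joint state, the reference run reaches each cell with probability at least $1/3$. The joint state has speed at most $\sqrt{k+1}\,v$. Therefore $L\ge c\Delta^{1-n'}\ge c\,r^{n'-1}$. ∎

## 6 Case study: Five interconnection topologies

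The benchmarks of Akbarzadeh et al. (2024) are fully actuated and have $n=2$ or $n=3$. Their ring, line, star and binary topologies have $k=1$ and $\chi\le3$. The fully connected topology has $k=N-1$. The table lists the optimal durations under our assumptions. The subsystems are unrelated except in the third row.

| Prior knowledge | Topology | $n=2$ | $n=3$ |
|---|---|---|---|
| Couplings and a candidate barrier level | any | $1$ | $r$ |
| Couplings | any | $r$ | $r^2$ |
| Couplings, and all drifts identical | any | $1+r/N$ | $1+r^2/N$ |
| Topology only | ring, line, star, binary | $r^3$ | $r^5$ |
| Topology only | fully connected | $r^{2N-1}$ | $r^{3N-1}$ |

The constants are independent of $N$ except in the last row. The entries are worst-case orders for classes with these dimensions and topologies in the regime (2.4). They are not numerical predictions for the particular low-degree benchmark models.

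## 7 Conclusion

Under the stated assumptions, noise of size $\varepsilon$ lets an experiment resolve a degree-$d$ drift up to a distance of order $\log(\gamma/\varepsilon)/d$ from its path, and no farther. Checking a given barrier level requires covering a surface at this resolution. Finding a safe controller requires covering a volume, exactly as identification does. Network structure sets the dimension of that volume, and identical subsystems can share the work.

These results concern the duration of the experiment and make no claim about computation time. Matching upper bounds for underactuated experiments, and sharp bounds for fixed degree and growing subsystem dimension, remain open.
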